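# A short proof of the rate of wavelet hard thresholding in an indirect regression model

Claude

*Autonomous unpublished manuscript*

**Abstract** Chesneau and Fadili bounded the mean integrated squared error, over Besov balls, of an adaptive wavelet estimator of one of $m$ randomly observed regression functions. We give a short elementary proof of their theorem. Its probabilistic core is a single exponential moment, which follows from $\exp(u\mathbf 1_{\{|u|\le1\}})\le1+u+u^2$. It replaces the bound on the truncation bias, Rosenthal's inequality and Bernstein's inequality. The estimator and the model assumptions are unchanged. The proof also covers every smoothness $s>\max(1/p-1/2,0)$ and a smaller threshold constant.

**Keywords** indirect nonparametric regression · wavelets · hard thresholding · truncated mean · oracle inequality · Besov balls.

**Mathematics Subject Classification** 62G08, 62G20.

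## 1 Introduction

The data in the model of Chesneau and Fadili [4] are pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with

$$Y_i=f_{V_i}(X_i)+\xi_i. \tag{1}$$

The functions $f_1,\dots,f_m:[0,1]\to\mathbb R$ are unknown, and the hidden label $V_i\in\{1,\dots,m\}$ selects the one that is measured at step $i$. Each $X_i$ is uniform on $[0,1]$. The errors $\xi_i$ have a common law, which is centred and has finite variance. All $3n$ variables $X_i,V_i,\xi_i$ are independent. An index $\nu$ is fixed, and the target is $f_\nu$.

The estimator of [4] applies the hard thresholding of Donoho and Johnstone [8] to weighted empirical wavelet coefficients. Large terms are first deleted from each coefficient, as proposed by Delyon and Juditsky [7]. The main result, [4, Theorem 2], bounds the mean integrated squared error (MISE) over Besov balls.

Such bounds are usually derived from a moment inequality and a deviation inequality for the coefficients; see [7], [10] and the summary in [5, Section 3.2]. In [4] these come from the inequalities of Rosenthal and Bernstein, each supplemented by a bound on the truncation bias. They are combined by the Cauchy–Schwarz inequality within a four-term decomposition of the thresholding error. The levels that are not estimated are handled by Besov embeddings.

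The shortest earlier route known to us replaces the four terms by a pointwise inequality for the thresholding rule ([7]; see [5, (11)]). It leads to an oracle bound in the style of [8], but it still needs the probabilistic estimates and the separate treatment of the fine levels. A separate term for those levels also appears in the oracle inequality of Reynaud-Bouret and Rivoirard for Poisson intensities [11, Theorem 1].

**Contributions** We shorten that route in two ways.

- We bound the thresholding error by an exponential of the coefficient error, and compute the expectation of that exponential directly. The computation is centred at the true coefficient, so no bias term arises. No fourth moment or tail probability is needed.
- We observe that, since $f_\nu$ is bounded, every coefficient that is not estimated is at most a constant times the threshold. The fine levels are therefore already accounted for by the oracle risk. Smoothness enters only once, in a sum that treats all $p$ together.

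The ingredients have known sources. Dominating the exponential of a truncation function by a quadratic polynomial is Catoni's device [2]; see also [1, Section 6] and [3, Lemma 3.1]. Here it is applied to the deletion rule of [4, 7], with the tuning of [4]. Proposition 2 below is an exponential variant of the pointwise inequality of [7]. Proposition 3 is the classical evaluation of the oracle risk on a Besov ball (cf. [9, 10]), and the coefficient bound for bounded functions is standard too. Our contribution is the proof obtained by combining them. Each is proved below, and the only result we import is the existence of the wavelet basis.

**Paper organization** Sections 2, 3 and 4 recall the setting and the estimator of [4]. Section 5 states the results, Section 6 comments on their scope, and Section 7 proves them.

## 2 Model assumptions

**Assumption on the functions.** For some constant $C_*>0$,

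$$|f_d(x)|\le C_*,\qquad x\in[0,1],\quad d\in\{1,\dots,m\}. \tag{2}$$

Put $\theta=\sqrt{C_*^2+\mathbb E(\xi_1^2)}$.

**Assumptions on the labels.** The probabilities $w_d(i)=\mathbb P(V_i=d)$ are known, and the $n\times m$ matrix $W$ that they form has rank $m$. Let $a_\nu\in\mathbb R^n$ be the $\nu$-th column of $W(n^{-1}W^TW)^{-1}$. Multiplying this matrix on the left by $n^{-1}W^T$ shows that

$$\frac1n\sum_{i=1}^n a_\nu(i)w_d(i)=\mathbf 1_{\{d=\nu\}}. \tag{3}$$

Set $z_n=n^{-1}\sum_{i=1}^n a_\nu(i)^2$, which is positive by (3). As in [4], we assume $z_n<n/e$. Throughout, we write

$$N=n/z_n>e,\qquad L=\ln N>1.$$

## 3 Wavelets and Besov balls

**Wavelet basis.** Let

$$\{\phi_{\tau,k}:0\le k<2^\tau\}\cup\{\psi_{j,k}:j\ge\tau,\ 0\le k<2^j\}$$

be a Daubechies wavelet basis adapted to $[0,1]$; see [6]. We use two of its properties. It is an orthonormal basis of $\mathbb L^2([0,1])$. Also, for a constant $A\ge1$, each $\psi_{j,k}$ vanishes outside a set of measure at most $A2^{-j}$. The coefficients of the target are denoted by

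$$\alpha_{\tau,k}=\int_0^1f_\nu\phi_{\tau,k},\qquad \beta_{j,k}=\int_0^1f_\nu\psi_{j,k}.$$

At level $j$, sums over $k$ run from $0$ to $2^j-1$.

**Besov balls.** Let $s>0$ and $p,r\in[1,\infty]$. Following [4], $f_\nu\in B^s_{p,r}(M)$ means that

$$2^{\tau(1/2-1/p)}\|\alpha_{\tau,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M^*,$$

where $M^*>0$ is a constant depending on $M$. Power means increase with their exponent, so this implies, with $q=\min(p,2)$,

$$\Big(2^{-j}\sum_k|\beta_{j,k}|^q\Big)^{1/q}\le M^*2^{-j(s+1/2)},\qquad j\ge\tau. \tag{4}$$

## 4 Estimators

**Wavelet coefficient estimators.** The truncation level and the threshold of [4] are

$$\gamma_n=\theta\sqrt{nz_n/L},\qquad \lambda_n=\theta\sqrt{L/N}.$$

They satisfy

$$n/\gamma_n=L/\lambda_n,\qquad \theta^2nz_n/\gamma_n^2=L. \tag{5}$$

With $Z_{i,j,k}=a_\nu(i)Y_i\psi_{j,k}(X_i)$, define

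$$\widehat\alpha_{\tau,k}=\frac1n\sum_{i=1}^na_\nu(i)Y_i\phi_{\tau,k}(X_i),\qquad 
\widehat\beta_{j,k}=\frac1n\sum_{i=1}^nZ_{i,j,k}\mathbf 1_{\{|Z_{i,j,k}|\le\gamma_n\}}.$$

**Hard thresholding estimator.** Let $j_1$ be the integer with $N/2<2^{j_1}\le N$. Fix $\kappa\ge3$, put $H(y)=y\mathbf 1_{\{|y|\ge\kappa\lambda_n\}}$, and set

$$\widehat f^H=\sum_k\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_kH(\widehat\beta_{j,k})\psi_{j,k}. \tag{6}$$

The double sum is empty if $j_1<\tau$. The condition in [4] is $\kappa\ge8/3+2+2\sqrt{16/9+4}\approx9.47$, so every estimator considered in [4, Theorem 2] is of the form (6).

## 5 Results

The first result requires no smoothness.

**Theorem 1 (Oracle inequality for $\widehat f^H$)** *In model (1), let the assumptions of Section 2 hold, and put $K=(\kappa+2)^2$. Then*

$$\mathbb E\|\widehat f^H-f_\nu\|_2^2\le(2^\tau+4K)\lambda_n^2+\max(K,A)\sum_{j\ge\tau}\sum_k\min(\beta_{j,k}^2,\lambda_n^2).$$

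Evaluating the right-hand side on a Besov ball gives the theorem of Chesneau and Fadili.

**Theorem 2 (Convergence rate of $\widehat f^H$)** *In model (1), let the assumptions of Section 2 hold. If $p,r\in[1,\infty]$ and $s>\max(1/p-1/2,0)$, then*

$$\sup_{f_\nu\in B^s_{p,r}(M)}\mathbb E\left(\int_0^1\big(\widehat f^H(x)-f_\nu(x)\big)^2dx\right)\le C\left(\frac{z_n\ln(n/z_n)}{n}\right)^{2s/(2s+1)},$$

*where $C$ depends only on $s,p,M^*,\theta,\kappa$ and the basis.*

As in [4], the supremum is subject to the standing assumption (2). The two cases of [4, Theorem 2], namely $\{p\ge2,\ s>0\}$ and $\{1\le p<2,\ s>1/p\}$, are both included. For $p<2$ we also obtain the range $1/p-1/2<s\le1/p$. That range is reached for bounded Poisson intensities in [11, Theorem 3], under a condition on the finest level that depends on $s$ and $p$. Here $j_1$ keeps its original value.

## 6 Conclusion and perspectives

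The rate of [4] follows from one exponential moment, one pointwise inequality and two geometric series. The argument uses little about the estimator or the model. The rule $H$ enters only through the facts that $|H(y)-y|\le\kappa\lambda_n$ and that $H(y)=0$ for $|y|<3\lambda_n$. Both theorems therefore hold for soft thresholding at $\kappa\lambda_n$ as well. The model enters only through independence, the boundedness of $f_\nu$ and the moment relations (7) below. Dependent observations would require another argument, because the exponential moment would no longer factorize.

## 7 Proofs

### 7.1 Auxiliary results

By independence and (2), we have $\mathbb E(Y_i\mid X_i)=\sum_dw_d(i)f_d(X_i)$ and $\mathbb E(Y_i^2\mid X_i)\le\theta^2$. Let $g$ be any element of the basis. Since $X_i$ is uniform and $\|g\|_2=1$, it follows from (3) that the independent variables $Z_i=a_\nu(i)Y_ig(X_i)$ satisfy

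$$\sum_{i=1}^n\mathbb E(Z_i)=n\int_0^1f_\nu g,\qquad \sum_{i=1}^n\mathbb E(Z_i^2)\le\theta^2nz_n. \tag{7}$$

**Proposition 1** *For all $j\ge\tau$ and $0\le k<2^j$,*

$$\mathbb E\,e^{L|\widehat\beta_{j,k}-\beta_{j,k}|/\lambda_n}\le2N.$$

**Proof of Proposition 1.** Every real $u$ satisfies

$$\exp\big(u\mathbf 1_{\{|u|\le1\}}\big)\le1+u+u^2. \tag{8}$$

Indeed, if $|u|\le1$ then $e^u-1-u\le u^2\sum_{\ell\ge2}1/\ell!\le u^2$, and if $|u|>1$ then $u+u^2\ge0$.

Fix $\varepsilon\in\{-1,1\}$ and put $U_i=\varepsilon Z_{i,j,k}/\gamma_n$. By (5) and (7),

$$\sum_iU_i\mathbf 1_{\{|U_i|\le1\}}=\frac{\varepsilon L\widehat\beta_{j,k}}{\lambda_n},\qquad 
\sum_i\mathbb E(U_i)=\frac{\varepsilon L\beta_{j,k}}{\lambda_n},\qquad 
\sum_i\mathbb E(U_i^2)\le L.$$

Independence, (8) and $1+x\le e^x$ now give

$$\mathbb E\,e^{\varepsilon L\widehat\beta_{j,k}/\lambda_n}\le\prod_{i=1}^n\big(1+\mathbb E(U_i)+\mathbb E(U_i^2)\big)\le e^{\varepsilon L\beta_{j,k}/\lambda_n+L}.$$

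Thus $\mathbb E\,e^{\varepsilon L(\widehat\beta_{j,k}-\beta_{j,k})/\lambda_n}\le e^L=N$. Adding the bounds for the two signs proves the claim. □

**Proposition 2** *For all real $y$ and $b$,*

$$(H(y)-b)^2\le(\kappa+2)^2\Big(\min(b^2,\lambda_n^2)+\frac{\lambda_n^2}{N^2}\,e^{L|y-b|/\lambda_n}\Big).$$

**Proof of Proposition 2.** By scaling, we may take $\lambda_n=1$. Put $t=|y-b|$, so that $|H(y)-b|\le\kappa+t$.

If $t\ge2$, then, since $L>1$,

$$\kappa+t\le(\kappa+2)\Big(1+\frac{t-2}2\Big)\le(\kappa+2)e^{L(t-2)/2}=(\kappa+2)\frac{e^{Lt/2}}N.$$

If $t<2$, then $|H(y)-b|\le\kappa+2$, which suffices when $|b|>1$. When $|b|\le1$, we have $|y|<3\le\kappa$, so $H(y)=0$ and $(H(y)-b)^2=b^2$. □

**Proposition 3** *Let $f_\nu\in B^s_{p,r}(M)$ and $q=\min(p,2)$, and suppose that $\delta=q(s+1/2)-1$ is positive. Then, for every $\lambda>0$,*

$$\sum_{j\ge\tau}\sum_k\min(\beta_{j,k}^2,\lambda^2)\le\Big(2+\frac1{1-2^{-\delta}}\Big)(M^*)^{2/(2s+1)}\lambda^{4s/(2s+1)}.$$

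**Proof of Proposition 3.** Define the real number $J$ by $M^*2^{-J(s+1/2)}=\lambda$. Level $j$ contributes at most $\lambda^22^j$, so the levels $j\le J$ contribute at most $2\lambda^22^J$ in total. For $j>J$, the inequality $\min(x^2,1)\le|x|^q$ and (4) give

$$\sum_k\min(\beta_{j,k}^2,\lambda^2)\le\lambda^2\sum_k\Big|\frac{\beta_{j,k}}\lambda\Big|^q\le\lambda^22^j\,2^{-(j-J)q(s+1/2)}=\lambda^22^J\,2^{-\delta(j-J)}.$$

These levels therefore contribute at most $\lambda^22^J/(1-2^{-\delta})$. Finally, $2^J=(M^*/\lambda)^{2/(2s+1)}$. □

### 7.2 Proofs of the main results

**Proof of Theorem 1.** By Parseval's identity, the MISE is the sum of the mean squared errors of the coefficients of $\widehat f^H$.

*Scaling coefficients.* By (7), each of the $2^\tau$ estimators $\widehat\alpha_{\tau,k}$ is unbiased and has variance at most $\theta^2/N\le\lambda_n^2$.

*Levels $j\le j_1$.* Propositions 2 and 1 give

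$$\mathbb E\big(H(\widehat\beta_{j,k})-\beta_{j,k}\big)^2\le K\min(\beta_{j,k}^2,\lambda_n^2)+\frac{2K\lambda_n^2}N.$$

There are fewer than $2^{j_1+1}\le2N$ such coefficients, so the last terms add up to at most $4K\lambda_n^2$.

*Levels $j>j_1$.* Here the squared error is $\beta_{j,k}^2$, and $2^j>N$. By the Cauchy–Schwarz inequality and (2),

$$\beta_{j,k}^2\le\int_{\{\psi_{j,k}\ne0\}}f_\nu^2\le AC_*^22^{-j}\le\frac{A\theta^2}N\le A\lambda_n^2.$$

Since $A\ge1$, this yields $\beta_{j,k}^2\le A\min(\beta_{j,k}^2,\lambda_n^2)$.

Summing over all coefficients proves the theorem. □

**Proof of Theorem 2.** The condition $s>\max(1/p-1/2,0)$ says exactly that $\delta>0$ in Proposition 3. We have $\lambda_n^2=\theta^2L/N$ and $L/N<1$. Hence Theorem 1 and Proposition 3 give, uniformly over the ball,

$$\mathbb E\|\widehat f^H-f_\nu\|_2^2\le C'\big(\lambda_n^2+\lambda_n^{4s/(2s+1)}\big)\le C\Big(\frac LN\Big)^{2s/(2s+1)},$$

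where $C'$ and $C$ depend only on $s,p,M^*,\theta,\kappa,\tau$ and $A$. As $L/N=z_n\ln(n/z_n)/n$, this is the stated bound. □

## References

Numbered items in [1], [3], [5] and [11] refer to the arXiv versions.

1. Audibert, J.-Y., Catoni, O.: Risk bounds in linear regression through PAC-Bayesian truncation. arXiv:0902.1733 (2009)
2. Catoni, O.: Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. **48**(4), 1148–1185 (2012)
3. Catoni, O., Giulini, I.: Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747 (2017)
4. Chesneau, C., Fadili, J.: Adaptive wavelet estimation of a function in an indirect regression model. Manuscript
5. Chesneau, C., Lecué, G.: Adapting to unknown smoothness by aggregation of thresholded wavelet estimators. Statistica Sinica **19**, 1407–1417 (2009). arXiv:math/0612546
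6. Cohen, A., Daubechies, I., Vial, P.: Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. **1**, 54–81 (1993)
7. Delyon, B., Juditsky, A.: On minimax wavelet estimators. Appl. Comput. Harmon. Anal. **3**, 215–228 (1996)
8. Donoho, D.L., Johnstone, I.M.: Ideal spatial adaptation by wavelet shrinkage. Biometrika **81**, 425–455 (1994)
9. Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D.: Wavelet shrinkage: asymptopia? J. Roy. Statist. Soc. Ser. B **57**, 301–369 (1995)
10. Kerkyacharian, G., Picard, D.: Thresholding algorithms, maxisets and well-concentrated bases. Test **9**, 283–344 (2000)
11. Reynaud-Bouret, P., Rivoirard, V.: Near optimal thresholding estimation of a Poisson intensity on the real line. Electron. J. Statist. **4**, 172–238 (2010). arXiv:0810.5204
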